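\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\La}{\Lambda}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\sE}{\mathcal E}
\newcommand{\sH}{\mathcal H}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\begin{center}
{\large\bf Lattice Intersections by Counting and Folding}\\[1.5\baselineskip]
Claude. Autonomous unpublished manuscript\\[1.5\baselineskip]
{\bf ABSTRACT}
\end{center}

Sloane and Beferull-Lozano expressed the hexagonal, body-centered cubic and face-centered cubic lattices, $D_4$, $E_6^*$, $E_8$, and the Coxeter--Todd, Barnes--Wall and Leech lattices as intersections of congruent decomposable lattices. We give a short proof of their whole table of decompositions, with two misprints corrected. From dimension four on, it consists of a pigeonhole count of minimal vectors and, for the Barnes--Wall series, an induction. For the four decompositions in dimensions at most four, we also find the honeycomb of intersected Voronoi cells by folding it into a single simplex. No computer is needed. The calculation corrects three of the four published mean squared errors (for uniform input, with each cell represented by its centroid).

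\section{Introduction}

Let $\La=\La_1\cap\dots\cap\La_r$ be an intersection of lattices in $\RR^n$. A point can be quantized by recording its nearest neighbor in every $\La_i$. The points with a given record form a cell, and the cells form a honeycomb. For example, the hexagonal lattice is the intersection of three rectangular lattices, and the honeycomb then consists of hexagons and three kinds of triangles.

Sloane and Beferull-Lozano \cite{SB} extended this example to many standard lattices. Their main result is a table, which we state as a theorem together with the properties that make the decompositions canonical.

\begin{theorem}\label{T1}
In each row of Table~\ref{TS}, $\La$ is the intersection of $r$ distinct congruent lattices $\La_i$, each similar to the stated component. Moreover:
\begin{itemize}
\item[(a)] in the first four rows, $\Aut(\La)$ permutes the $\La_i$ as the full symmetric group;
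\item[(b)] from the fourth row on, the minimal vectors of the duals $\La_i^*$ partition those of $\La^*$;
\item[(c)] for $BW_n$, the $\La_i$ form one orbit under a subgroup of $\Aut(\La)$.
\end{itemize}
\end{theorem}

\begin{table}[htb]
\[
\begin{array}{cccc}
\La & r & \text{Component} & \text{Method}\\[3pt]
A_2 & 3 & \ZZ\oplus\sqrt3\,\ZZ & 4\\
\text{bcc} & 3 & \ZZ\oplus\sqrt2\,\ZZ^2 & 4\\
\text{fcc} & 4 & \sqrt{12}\,\ZZ\oplus\sqrt3\,A_2 & 4\\
D_4 & 3 & \ZZ^4 & 1\\
E_6^* & 4 & A_2^3 & 2\\
E_8 & 15 & \ZZ^8 & 1\\
E_8 & 10 & A_2^4 & 2\\
E_8 & 5 & D_4^2 & 1\\
K_{12} & 21 & A_2^6 & 1\\
\La_{24} & 4095 & \ZZ^{24} & 1\\
\La_{24} & 1365 & D_4^6 & 1\\
BW_n\ (n=2^m,\ m\ge1) & \prod_{j=1}^{m-1}(2^j+1) & \ZZ^n & 3
\end{array}
\]
\caption{The decompositions, and the method of Section 3 that gives each.}
\label{TS}
\end{table}

The table in \cite{SB} prints $A_2^*$ for $A_2^3$. That paper also has $2^j-1$ for $2^j+1$, in conflict with its own counts for $BW_4\cong D_4$ and $BW_8\cong E_8$. The row with $D_4^6$ is excluded there because $96\nmid196560$, but $D_4^6$ has $144$ minimal vectors, and the decomposition does exist.

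The proofs in \cite{SB} use orthogonal spreads for $BW_n$ and a computer graph coloring for $A_2^4$. For $K_{12}$ and $\La_{24}$ they use a classification of the classes modulo $2$, which draws on three shells of the lattice. Here only the first shell is used. It is enough to \emph{cover} the minimal vectors by few enough sets of orthogonal lines, since their number then forces each set to be a full frame.

Several ingredients are known. The passage to the dual lattice is from \cite{SB}, where the use of a norm-doubling map is credited to Conway. Lemma~\ref{L2} is the familiar parallelogram argument, which Conway applies modulo $2L$ in \cite[Chap.~12]{SPLAG}. The closest later work treats single rows. Nebe \cite[Prop.~3.4]{Nebe} obtains the real Leech frames from neighbors and spherical designs, and Butler et al.\ \cite{But} obtain the $15$ frames of $E_8$ from isotropic subspaces. The quaternionic Leech frames go back, as far as we recall, to Wilson \cite{Wil}, and we claim no novelty for them. The symplectic space in Method~2 is classical (cf.\ \cite{HL}), as is the spread used there. The Barnes--Wall frames appear in Griess \cite{Gr}, and transitivity on minimal vectors in Brou\'e and Enguehard \cite{BE}. The induction in Method~3 starts as in \cite[Lemma~3.2]{KS}, but needs no Clifford groups or stabilizer states. Second moments of Voronoi cells were computed in a fundamental simplex by Conway and Sloane \cite{CSV}. We adapt that device to replace the linear programming and convex hull computations of \cite{SB}.

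\begin{theorem}\label{T2}
For the decompositions of $A_2$, bcc, fcc and $D_4$ constructed in Section 3, which are those of \cite{SB}, the honeycombs have respectively $4$, $4$, $12$ and $4$ types of cells, given by Tables~\ref{T4} and~\ref{TF}. For uniform input, with each cell represented by its centroid, the normalized mean squared errors \eqref{G} are
\[
\frac{2^{7/4}}{27},\qquad
\frac{59\sqrt3}{768},\qquad
\frac{709}{2250}\,3^{-107/135}\,5^{8/27}\,7^{-7/45},\qquad
\frac9{100}\,18^{1/8},
\]
or approximately $0.1246$, $0.1331$, $0.1570$ and $0.1292$.
\end{theorem}

Section 2 fixes notation and lists the facts we quote. Theorem~\ref{T1} is proved in Section 3, and Theorem~\ref{T2} in Sections 4 and 5. Section 6 compares our values with the published ones.

\section{Notation}

The \emph{norm} of a vector is its squared length. Let $J$ be $\ZZ$, the Eisenstein integers $\sE$, or the Hurwitz quaternions $\sH$. These rings have $u=2,6,24$ units, and as real lattices they are similar to $\ZZ,A_2,D_4$. In $\sE$ or $\sH$, let $\omega$ be a unit with $1+\omega+\omega^2=0$. In $\sE$ put $\theta=\omega-\bar\omega=\sqrt{-3}$. A \emph{$J$-lattice} is a lattice that is a left $J$-module, with a Hermitian product $\langle x,y\rangle$ whose real part is the Euclidean product $x\cdot y$.

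We quote these standard descriptions \cite[Chaps.~2, 4, 6, 7]{SPLAG}, \cite{K12}.
\begin{itemize}
\item $D_4,E_6,E_8,K_{12},\La_{24}$ have $24,72,240,756,196560$ minimal vectors and are generated by them. All but $E_6$ are similar to their duals.
\item $D_4,E_8,\La_{24}$ are $\sH$-lattices of ranks $1,2,6$.
\item $E_6,E_8$ are $\sE$-lattices of ranks $3,4$, with minimal norm $3$ and all products in $\theta\sE$.
\item $K_{12}$ is an $\sE$-lattice of rank $6$, with minimal norm $2$ and all products in $\sE$. Its group of $\sE$-linear automorphisms has order $2^9\cdot3^7\cdot5\cdot7$.
\end{itemize}

A \emph{cell} is an intersection of Voronoi cells, one from each $\La_i$, with nonempty interior. Cells have the same \emph{type} if they are related by $\Aut(\La)$ and translations from $\La$. Suppose that the cells of type $j$ have volume $V_j$, occupy a fraction $p_j$ of space, and have mean squared distance $M_j$ from their centroids. The figure of merit in \cite{SB} is
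\begin{equation}\label{G}
G=\frac{\sum_j p_jM_j}{n\bigl(\prod_j V_j^{p_j}\bigr)^{2/n}} .
\end{equation}
The only integral needed is the standard one for an $n$-simplex (cf.\ \cite{CSV}). If the simplex has centroid $g$ and its squared edge lengths sum to $S$, the mean of $\|x-q\|^2$ over it is
\begin{equation}\label{S}
\frac{S}{(n+1)^2(n+2)}+\|g-q\|^2 .
\end{equation}

\section{Finding the intersections}

Let $L$ be a $J$-lattice of rank $k$. Call a set of minimal vectors a \emph{partial frame} if any two members $x,y$ either differ by a unit factor or have $\langle x,y\rangle=0$. Such a set has at most $uk$ members. It is a \emph{frame} if it has exactly $uk$.

\begin{lemma}\label{L1}
Suppose that $L$ has $ruk$ minimal vectors, that they generate $L$, and that they are covered by $r$ partial frames. Then these are disjoint frames. The lattices $L_i$ that they generate satisfy $L^*=L_1^*\cap\dots\cap L_r^*$, and the $L_i^*$ are distinct, congruent and similar to $J^k$.
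\end{lemma}

\begin{proof}
Sets of size at most $uk$, $r$ in number, can cover $ruk$ vectors only if they are full and disjoint. So the $L_i$ are copies of $J^k$ on a common scale, with the frames as their minimal vectors. A vector has integral products with $L=\sum L_i$ exactly when it has integral products with every $L_i$. Finally, $J^k$ is similar to its dual. It has a reflection symmetry, so the congruences may be taken in $SO(n)$.
\end{proof}

With $\La=L^*$, each such cover proves a row of Table~\ref{TS} together with part (b).

\paragraph{Method 1: Reduction modulo a norm-doubling map.}
Let $T$ be a similarity that doubles norms and satisfies $2L\subset TL\subset L$. If $L$ has real dimension $n$, then $L/TL$ has $2^{n/2}-1$ nonzero classes, and every minimal vector lies in one of them.

\begin{lemma}\label{L2}
If $x,y$ are minimal and $x\equiv y\pmod{TL}$, then $y=\pm x$ or $x\cdot y=0$.
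\end{lemma}

\begin{proof}
Let $\mu$ be the minimal norm. If $y\ne\pm x$, then $x+y$ and $x-y$ are nonzero vectors of $TL$, so their norms $2\mu\pm2\,x\cdot y$ are both at least $2\mu$.
\end{proof}

\emph{The case $J=\ZZ$.} For $D_4,E_8,\La_{24}$ take $T=1+i$. The minimal vectors in a class form a partial frame, and Lemma~\ref{L1} applies because
\[
24=3\cdot8,\qquad 240=15\cdot16,\qquad 196560=4095\cdot48 .
\]

In the other two cases $TL$ will be a $J$-submodule. Then $\omega$ permutes the nonzero classes in triples, since $\omega x\equiv x$ gives $x\equiv3x\equiv(1+\omega+\omega^2)x=0$. We show that the minimal vectors in a triple form a partial frame. Multiplying by a power of $\omega$, we need only consider pairs with $x\equiv y$.

\emph{The case $J=\sH$.} Again take $T=1+i$. The ideal $(1+i)\sH$ is two-sided and contains $1-i$, $1-j$ and $1-k$, so $x,ix,jx,kx$ are all congruent to $y$. By Lemma~\ref{L2}, either $\pm y$ is one of them, or $y$ is perpendicular to all four and $\langle x,y\rangle=0$. For $E_8$ and $\La_{24}$ the counts are $240=5\cdot48$ and $196560=1365\cdot144$.

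\emph{The case $J=\sE$.} Let $g$ be an $\sE$-linear automorphism of $K_{12}$ of order $7$. The polynomial $1+t+\dots+t^6$ is irreducible over $\mathbb Q(\omega)$, so it is the characteristic polynomial of $g$. Hence the Gauss period $T=g+g^2+g^4$ and its adjoint $T^*=g^3+g^5+g^6$ satisfy $TT^*=2$, and $T$ is a map of the required kind. If $y\ne\pm x$, Lemma~\ref{L2} shows that $\langle x,y\rangle$ is purely imaginary, say $s\theta$ with $s\in\ZZ$. The lattice vectors $y\pm\omega x$ have norms $4\mp3s$. Each norm must be $0$ or at least $2$, so $s=0$. The count is $756=21\cdot36$.

\paragraph{Method 2: Reduction modulo $\theta$.}
Let $L$ be $E_6$ or $E_8$ over $\sE$, and put $q=3$ or $9$ respectively. Then $\langle x,y\rangle/\theta\bmod\theta$ is a bilinear form on $L/\theta L=\FF_3^3$ or $\FF_3^4$. It is alternating, because all norms are divisible by $3$, so its rank is at most $2$ or $4$. Factoring out the radical and choosing symplectic bases, we get a form-preserving map to $\FF_q^2$, equipped with the nondegenerate alternating form $\operatorname{Tr}_{\FF_q/\FF_3}(x_1y_2-x_2y_1)$.

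The $q+1$ one-dimensional $\FF_q$-subspaces cover $\FF_q^2$, and the form vanishes on each. If minimal vectors $x,y$ map into the same subspace, then $3$ divides $\langle x,y\rangle$. By Cauchy--Schwarz, either $\langle x,y\rangle=0$ or $x$ is a unit multiple of $y$. So $q+1$ partial frames cover the minimal vectors. The counts are $72=4\cdot18$ and $240=10\cdot24$.

\paragraph{Method 3: Doubling the dimension.}
Put $\phi=1+i$. We use the recursive definition \cite{For} of $B_n=BW_n$:
\[
B_2=\ZZ[i],\qquad B_{2n}=\{(x,y)\in B_n^2: x\equiv y \bmod \phi B_n\}.
\]
The minimal norm doubles at each step. Indeed, according as a component vanishes or not, the minimal vectors of $B_{2n}$ are
\begin{equation}\label{BW}
(\phi x,0),\quad(0,\phi x),\quad(x,y)\qquad(x,y\text{ minimal in }B_n,\ x\equiv y).
\end{equation}
The vectors $(x,x)$ and $(0,\phi x)$ generate $B_{2n}$, so by induction each $B_n$ is generated by its minimal vectors. Taking products with these generators shows that $B_n^*=\alpha B_n$ implies $B_{2n}^*=(\alpha/\phi)B_{2n}$. Thus $B_n$ is similar to its dual.

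Let $H_n$ be the group of complex-linear isometries of $B_n$, and let $N_n$ be the normal subgroup acting trivially on $B_n/\phi B_n$. We claim that \emph{$H_n$ is transitive on the minimal vectors, and the orbits of $N_n$ on them are frames over $\ZZ$.} By Lemma~\ref{L2}, each such orbit then consists of all the minimal vectors in one class. The claim is clear for $n=2$. Assume it for $n$.

The group $H_{2n}$ contains the maps sending $(x,y)$ to
\[
(y,x),\qquad (hx,hy)\ \ (h\in H_n),\qquad (x,gy)\ \ (g\in N_n),\qquad (x+y,\,x-y)/\bar\phi .
\]
A map of the third kind takes a vector $(x,y)$ in \eqref{BW} to $(x,x)$, and the fourth takes this to $(\phi x,0)$. The first two kinds now give transitivity.

The swap and the maps $(x,y)\mapsto(gx,gy)$ with $g\in N_n$ lie in $N_{2n}$, since they move the generators $(x,x)$ and $(0,\phi x)$ by elements of $\phi B_{2n}$. So if the frame $F$ is an orbit of $N_n$, then one orbit of $N_{2n}$ contains the frame $(\phi F,0)\cup(0,\phi F)$. By Lemma~\ref{L2} it contains nothing else. By normality and transitivity all orbits are frames, which proves the claim.

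Thus $H_n$ permutes the frames transitively, and Lemma~\ref{L1} gives the last row and part (c). If $B_n$ has $\tau_n$ minimal vectors, \eqref{BW} gives $\tau_{2n}=(2+2n)\tau_n$. The number of frames $\tau_n/(2n)$ therefore starts at $1$ and is multiplied by $n+1$ at each step, as required.

\paragraph{Method 4: Splitting along an axis.}
For the first three rows, take the orthogonal sum of the projections of $\La$ onto an axis $\RR v$ and onto $v^\perp$, with the following choices.
\[
\begin{array}{cccc}
 & \La & v & \text{index}\\[2pt]
A_2 & \ZZ(\sqrt3,1)+\ZZ(0,2) & (0,1) & 2\\
\text{bcc} & 2\ZZ^3+\ZZ(1,1,1) & (1,0,0) & 2\\
\text{fcc} & \{(x,y,z)\in3\ZZ^3: x+y+z\text{ even}\} & (2,2,2) & 3
\end{array}
\]
The first projection is $\ZZ v$. The second is generated by $(\sqrt3,0)$, by $(0,1,\pm1)$, or by the permutations of $(2,-1,-1)$. So the sum is the component in Table~\ref{TS}. It equals $\La+\ZZ v$ and contains $\La$ with the prime index shown. The axis has $3,3,4$ images under $\Aut(\La)$, which permutes them as the full symmetric group. Different axes give different lattices, because $v\pm v'\notin\La$. Since the index is prime, any two of these lattices meet in $\La$.

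It remains to prove (a) for $D_4$. Take $\La=2D_4$, where $D_4$ consists of the integer vectors with even sum. The minimal vectors of $4\La^*$ have shapes $(\pm2,0,0,0)$ and $(\pm1,\pm1,\pm1,\pm1)$. Each is perpendicular to just six others, so there are only three frames: the first shape, and the second with an even or an odd number of minus signs. On this scale they generate the $\La_i$. Hence $\Aut(\La)$ permutes the $\La_i$. It is transitive by (c), and a sign change gives a transposition. This completes the proof of Theorem~\ref{T1}.\qed

\section{The honeycombs for the hexagonal, bcc and $D_4$ lattices}

For each of the first four rows we use a standard simplex $\Delta$:
\[
\begin{array}{ll@{\qquad}ll}
A_2: & 0\le\sqrt3\,x\le y\le1, & \text{bcc}: & 0\le z\le y\le x\le1,\\
D_4: & 0\le w\le z\le y,\ \ y+z+w\le x\le2-y, & \text{fcc}: & 0\le z\le y\le x\le3-y.
\end{array}
\]
It is a fundamental region for the group $W$ generated by the reflections in its walls, an affine Weyl group of type $G_2$, $C_3$, $F_4$ or $B_3$ \cite[Chaps.~4, 21]{SPLAG}. This is the group generated by $\Aut(\La)$ and the translations from $\La$, except that for bcc it has index $2$ in that group. By Theorem~\ref{T1}(a), $W$ permutes the cells.

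\begin{lemma}\label{L3}
Suppose that almost every point of each wall of $\Delta$ has a unique nearest point in each $\La_i$. Let $P$ be a cell whose piece $X=P\cap\Delta$ has nonempty interior. Let $W_X$ be generated by the reflections in the walls that contain a facet of $X$. Then $P=W_XX$, and the centroid of $P$ is the projection of the centroid of $X$ onto the fixed space of $W_X$.
\end{lemma}

\begin{proof}
Each of these walls passes through an interior point of $P$, so its reflection preserves $P$. Thus $W_X$ is finite and $W_XX\subset P$. The other facets of $X$ lie in the boundary of $P$. So $W_XX$ has no boundary inside $P$, and must fill $P$. The centroid is found by averaging over $W_X$.
\end{proof}

The cell therefore has volume $|W_X|\vol X$, its images under $W$ occupy the fraction $\vol X/\vol\Delta$ of space, and $M_j$ may be computed by averaging over $X$ alone. So we only have to find the pieces.

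For $A_2$, bcc and $D_4$, each $\La_i$ has an orthogonal basis, and the nearest point is found by rounding coordinates in that basis. No coordinate is constantly half an odd integer on a wall, so Lemma~\ref{L3} applies. For bcc, the extra symmetry $(x,y,z)\mapsto(1-z,1-y,1-x)$ lets us keep only the half $y\le\frac12$ of $\Delta$; the plane $y=\frac12$ is a cell boundary.

Evaluation at the vertices shows that all the coordinates stay in $[-\frac12,\frac12]$ except three, namely $f_1/2$, $f_2/2$, $f_3/2$ below, which stay in $[0,1]$:
\[
\begin{array}{cccc}
 & f_1 & f_2 & f_3\\[2pt]
A_2 & 2y & \sqrt3\,x+y & x/\sqrt3+y\\
\text{bcc} & 2x & x+y & x+z\\
D_4 & x & (x+y+z+w)/2 & (x+y+z-w)/2
\end{array}
\]
In each case $f_1\ge f_2\ge f_3$. So there are four pieces:
\[
f_1\le1,\qquad f_2\le1\le f_1,\qquad f_3\le1\le f_2,\qquad 1\le f_3 .
\]
They are simplices. The $j$th is spanned by three consecutive points (four for $D_4$) of the list below, starting with the $j$th, together with the point after the semicolon if there is one.
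\begin{align*}
A_2:\ &(0,0),\ (0,\tfrac12),\ (\tfrac{\sqrt3}6,\tfrac12),\ (0,1),\ (\tfrac{\sqrt3}4,\tfrac34),\ (\tfrac{\sqrt3}3,1).\\
\text{bcc}:\ &(0,0,0),\ (\tfrac12,0,0),\ (\tfrac12,\tfrac12,0),\ (1,0,0),\ (1,\tfrac12,0),\ (1,\tfrac12,\tfrac12);\quad(\tfrac12,\tfrac12,\tfrac12).\\
D_4:\ &(0,0,0,0),\ (1,0,0,0),\ (1,\tfrac13,\tfrac13,\tfrac13),\ (1,\tfrac12,\tfrac12,0),\ (2,0,0,0),\\
&(\tfrac32,\tfrac12,\tfrac12,\tfrac12),\ (\tfrac43,\tfrac23,\tfrac23,0);\quad(1,1,0,0).
\end{align*}
The four pieces have a common volume, respectively $\sqrt3/24$, $1/48$ and $1/144$, so every $p_j$ is $\frac14$. Lemma~\ref{L3} and one use of \eqref{S} per piece give Table~\ref{T4}. For the three lattices, $\sum p_jM_j=2/27,\ 59/512,\ 9/25$ and $\prod V_j=1/128,\ 1/1728,\ 1/18$. Substituting in \eqref{G} gives three of the values in Theorem~\ref{T2}.

\begin{table}[htb]
\[
\begin{array}{cccccc}
\La & j & |W_X| & V_j & \text{centroid} & M_j\\[3pt]
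A_2 & 1 & 12 & \sqrt3/2 & (0,0) & 5/36\\
 & 2 & 2 & \sqrt3/12 & (0,2/3) & 1/36\\
 & 3 & 2 & \sqrt3/12 & (2\sqrt3/9,\,2/3) & 5/108\\
 & 4 & 6 & \sqrt3/4 & (\sqrt3/3,\,1) & 1/12\\[3pt]
\text{bcc} & 1 & 48 & 1 & (0,0,0) & 1/4\\
 & 2 & 8 & 1/6 & (5,0,0)/8 & 7/64\\
 & 3 & 2 & 1/24 & (6,3,0)/8 & 3/64\\
 & 4 & 4 & 1/12 & (16,5,5)/16 & 7/128\\[3pt]
D_4 & 1 & 1152 & 8 & (0,0,0,0) & 13/15\\
 & 2 & 48 & 1/3 & (6,0,0,0)/5 & 17/75\\
 & 3 & 12 & 1/12 & (6,2,2,2)/5 & 11/75\\
 & 4 & 36 & 1/4 & (4,2,2,0)/3 & 1/5
\end{array}
\]
\caption{The cells of the hexagonal, bcc and $D_4$ honeycombs.}
\label{T4}
\end{table}

\section{The honeycomb for the fcc lattice}

Here $\vol\Delta=9/8$. Put
\[
a=1-\frac{x+y}3,\qquad b=\frac{x-y}3,\qquad c=\frac{y-z}3,\qquad d=\frac{2z}3 .
\]
Then $a+b+2c+d=1$, and $\Delta$ is given by $a,b,c,d\ge0$.

Quantizing $(x,y,z)$ with the four components amounts to quantizing the four points
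\[
(\xi_1,\xi_2,\xi_3)=(x,y,z),\quad(x,y,-z),\quad(x,z,-y),\quad(x,-z,-y)
\]
with the one component whose axis is $(1,1,1)$. Each of these points has $\xi_1\ge\xi_2\ge\xi_3\ge\xi_1-3$.

Along the axis we round $(\xi_1+\xi_2+\xi_3)/6$. This cuts $\Delta$ only once, along $x+y+z=3$, which is the plane $d=2a$.

Across the axis, the point projects into the equilateral lattice triangle whose vertices are the projections of $0$, $(3,0,0)$ and $(3,3,0)$. Its barycentric coordinates there are $1-(\xi_1-\xi_3)/3$, $(\xi_1-\xi_2)/3$ and $(\xi_2-\xi_3)/3$, and the nearest lattice point is the vertex with the largest coordinate. So we must locate the largest entry in each of
\[
(a+c+d,\ b,\ c),\qquad(a+c,\ b,\ c+d),\qquad(a,\ b+c,\ c+d),\qquad(a,\ b+c+d,\ c).
\]
No tie, along or across the axis, holds identically on a wall, so Lemma~\ref{L3} applies.

If $a>c+\max(b,d)$, only the last triple is undecided. If $b>c+\max(a,d)$, only the first is. Otherwise the outer triples are decided, and the middle two compare $a$ with $d$ and $b$ with $d$. This gives eight regions:
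\[
\begin{array}{rl@{\qquad}rl}
1: & b+c+d\le a, & 8,9: & a+c+d\le b,\\
2: & c+\max(b,d)\le a\le b+c+d, & 5,10: & c+\max(a,d)\le b\le a+c+d,\\
3: & d\le\min(a,b),\ |a-b|\le c, & 7,12: & \max(a,b)\le d,\\
4: & b\le d\le a\le c+d, & 6,11: & a\le d\le b\le c+d.
\end{array}
\]
The regions on the left have $d\le a$, so the plane $d=2a$ does not cut them. It cuts each region on the right in two, the first label being the side $d\le2a$. Hence there are twelve types of cells, which we have numbered as in \cite{SB}.

Solving the inequalities gives the vertices in Table~\ref{TF}. A word $abcd$ there stands for the point with those homogeneous coordinates, that is,
\[
\frac{3\,(2b+2c+d,\ 2c+d,\ d)}{2\,(a+b+2c+d)} .
\]
A piece with five vertices splits into the tetrahedra on its first four and its last four. The remaining columns follow from Lemma~\ref{L3} and \eqref{S}.

For example, piece 2 has vertices $(\frac32,0,0)$, $(1,1,0)$, $(\frac34,\frac34,\frac34)$, $(\frac32,\frac12,\frac12)$. Its volume is $\frac1{16}$, and $S=\frac{89}{16}$. Its centroid $(19,9,5)/16$ projects to $(19,7,7)/16$ on the wall $c=0$. Therefore $M_2=\frac{89}{1280}+\frac1{32}=\frac{129}{1280}$.

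\begin{table}[htb]
\small
\[
\begin{array}{clccccc}
j & \text{vertices of the piece} & \text{walls} & p_j & V_j & \text{centroid} & M_j\\[3pt]
1 & 1000\ 1100\ 1010\ 1001 & b,c,d & 1/6 & 9 & (0,0,0) & 161/160\\
2 & 1100\ 1010\ 1001\ 1101 & c & 1/18 & 1/8 & (19,7,7)/16 & 129/1280\\
3 & 1010\ 1100\ 0010\ 1101\ 0110 & d & 1/9 & 1/4 & (6,3,0)/4 & 9/80\\
4 & 0010\ 1010\ 1001\ 1101 & b & 1/18 & 1/8 & (17,17,5)/16 & 129/1280\\
5 & 1101\ 1100\ 1202\ 0110\ 1302 & c & 2/45 & 1/10 & (141,32,32)/80 & 2707/32000\\
6 & 0010\ 0110\ 1101\ 1202 & \text{none} & 1/45 & 1/40 & (68,36,11)/40 & 443/8000\\
7 & 1101\ 1001\ 1202\ 0010\ 1002 & b,c & 1/10 & 27/40 & 133(1,1,1)/144 & 328099/864000\\
8 & 0100\ 1100\ 0110\ 1302 & c,d & 1/9 & 1 & (17,0,0)/8 & 83/320\\
9 & 0100\ 0110\ 0101\ 1302 & a,c & 1/18 & 3/8 & (119,25,25)/48 & 119/768\\
10 & 0101\ 1202\ 1302\ 0110 & c & 1/90 & 1/40 & (161,47,47)/80 & 1897/32000\\
11 & 0010\ 0110\ 0101\ 1202 & a & 1/30 & 3/40 & (157,83,27)/80 & 2337/32000\\
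12 & 0101\ 0001\ 1202\ 0010\ 1002 & a,b,c & 7/30 & 63/10 & (3,3,3)/2 & 23733/28000
\end{array}
\]
\caption{The cells of the fcc honeycomb. A wall is named by the coordinate that vanishes on it.}
\label{TF}
\end{table}

The table gives
\[
\sum_j p_jM_j=\frac{709}{1500},\qquad
\prod_j V_j^{p_j}=2^{-3/2}\,3^{107/90}\,5^{-4/9}\,7^{7/30}.
\]
Substituting in \eqref{G} completes the proof of Theorem~\ref{T2}.\qed

\section{Conclusions and comments}

All our volumes and probabilities agree with \cite{SB}, and so does the error for $A_2$. For bcc, fcc and $D_4$ that paper reports the slightly larger errors $0.1355$, $0.1572$ and $0.1293$. The difference is easy to see for the second bcc cell, a pyramid of height $\frac12$ on a unit square. Its second moment about the centroid is $V_2M_2=7/384$. The published value $11/600$ is the moment about the average of the five vertices. The same substitution accounts for all the discrepancies for fcc, which occur in cells $2,4,5,7,8,9,11$. We have not traced the other two, in the fourth bcc cell and the second $D_4$ cell.

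The occurrence of four equally likely types for $A_2$, bcc and $D_4$ has a common cause. In each case the groups $\La_i/\La$ are the three subgroups of order $2$ in a Klein four-group. A general point lies in a cell of type $j$ exactly when $\La$ is the $j$th nearest of the four cosets. Translations permute the cosets transitively, so the four ranks are equally likely.

We have not settled the question, raised by \cite{SB}, of whether the minimal vectors of the Leech lattice can be divided among $2730$ copies of $A_2^{12}$.

\end{document}
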